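\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ox}{\bar{x}}
\newcommand{\ou}{\bar{u}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ph}{\varphi}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\begin{center}
{\bf A SHORT PROOF OF THE OPTIMALITY CONDITIONS\\ FOR A CONTROLLED POLYHEDRAL SWEEPING PROCESS}\\[2ex]
Claude. Autonomous unpublished manuscript
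\end{center}

{\small\noindent{\sc Abstract.} We give a short proof of the necessary optimality conditions of Colombo, Mordukhovich, and Nguyen for a free-endpoint Mayer problem governed by a sweeping process on a fixed convex polyhedron with a controlled perturbation. As in their theorem, the control set is compact, the cost is locally Lipschitz, the perturbation is locally Lipschitz in the state and smooth near the optimal process, and the active normals along the optimal trajectory are linearly independent. The constant in one of their complementarity conditions must be replaced by zero, as an example shows. The proof applies needle variations to a penalized differential equation and bounds the variation of the adjoint arcs by one convex Lyapunov function. It uses no discretization, no second-order generalized differentiation, and no condition on the angles between faces. It also gives normality and the Pontryagin maximum condition, and it dispenses with the bounded variation and full rank assumptions of the original theorem.}

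\section{Introduction and Problem Formulation}

Our subject is the problem $(P)$ of minimizing $\ph(x(T))$ over the solutions of the controlled sweeping process
\begin{equation}\label{sweep}
\dot x(t)\in-N\big(x(t);C\big)+g\big(x(t),u(t)\big),\quad u(t)\in U\subset\R^d\quad\text{a.e. on }[0,T],\qquad x(0)=x_0\in C.
\end{equation}
Here $C$ is the polyhedron
\[
C:=\big\{x\in\R^n\;\big|\;h_j(x)\le0,\ j=1,\ldots,s\big\},\qquad h_j(x):=\la x^j_*,x\ra-c_j,
\]
and $N(x;C)$ is its normal cone, which is empty for $x\notin C$.

Colombo, Mordukhovich, and Nguyen obtained necessary conditions for local minimizers of $(P)$ in \cite[Theorem~7.1]{cmn}; we always refer to the arXiv version of that paper. They work by {\em discrete approximations}. This involves a regularity analysis of the optimal trajectory, discrete problems over perturbed polyhedra, a relaxation argument, a nonsmooth multiplier rule, the coderivative of the normal cone mapping, and a separate argument for the nontriviality of the limiting multipliers. The method has since been carried over to other sweeping problems; see \cite{cmnp,cmnn,dmn}.

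A second line of work uses {\em penalization}. It began with smooth sets $C$ in \cite{bk,ac,pfs1}. The papers closest to ours are those of de Pinho, Ferreira, and Smirnov \cite{pfs2}, Chamoun and Zeidan \cite{cz}, and Bettiol, Bruneau, and Rouot \cite{bbr}; see also \cite{nz}. They allow moving nonsmooth sets and endpoint constraints, which we do not consider. However, they assume that the Gram matrix of the active normals is {\em diagonally dominant}, possibly after weighting. This fails, for instance, for three unit normals with pairwise inner products $2/3$, which are linearly independent. Hence these results do not cover the theorem of \cite{cmn}. Hermosilla and Palladino \cite{hp} avoid diagonal dominance, but they treat strong local minimizers and obtain a different nontriviality condition; see the comparison in \cite{cz}.

We prove the theorem of \cite{cmn} by penalization. The general scheme (penalize, apply Ekeland's principle, pass to the limit) and the derivation of complementarity follow \cite{pfs1,pfs2}, while the approximate maximum principle goes back to Ekeland \cite{ek}. The difficult point is a uniform bound on the variation of the penalized adjoint arcs $q$. In \cite{pfs2} it comes from differentiating $\sum_j|\la x^j_*,q\ra|$, and diagonal dominance controls the cross terms. We differentiate another convex function of $q$, which works for {\em every} finite family of normals.

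That function is the Fenchel conjugate of a function of a known type, used to prove the Lipschitz continuity of polyhedral hysteresis operators. We recall the latter from Krej\v c\'i's notes \cite{kr}, where, as far as we remember, the idea is credited to V.~Lovicar. Related results on the Skorokhod problem are in \cite{di,kv}, and a discrete analogue of our estimate, for products of relaxed projections, is due to G\"unt\"urk and Thao \cite{gt}. Our contribution is to apply the conjugate function to the adjoint equation. All its properties that we need are proved below.

Two points about the statement in \cite{cmn} need attention. First, its implication $\eta^j(t)>0\Rightarrow\la x^j_*,q(t)\ra=c_j$ can fail when $c_j\ne0$ (Example~\ref{ex1}). We prove it with the correct right-hand side $0$, and this is the only correction we make. Second, the corrected conditions, read literally, can be met by degenerate multipliers that carry no information (Example~\ref{ex2}). Our proof does not rely on this. It yields $\lambda=1$, the Pontryagin maximum condition for an arbitrary compact set $U$, and an adjoint measure that acts only along the active normals.

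Section~2 lists the assumptions and the background facts. Section~3 approximates \eqref{sweep} by differential equations, and Section~4 contains the variation estimate. The theorem is stated and proved in Section~5, and Section~6 gives the two examples. We write $a^+:=\max\{a,0\}$ and denote the transpose of a matrix $A$ by $A^*$.

\section{Standing Assumptions and Preliminaries}

A pair $(x,u)$ is {\em feasible} if $u$ is measurable, $x\in W^{1,2}([0,T];\R^n)$, and \eqref{sweep} holds. Put $I(x):=\{j\mid h_j(x)=0\}$. We fix a feasible pair $(\ox,\ou)$ and assume the following.\\[1ex]
{\bf(H1)} The set $U$ is nonempty and compact.\\
{\bf(H2)} The mapping $g\colon\R^n\times U\to\R^n$ is continuous, is Lipschitz in $x$ on bounded sets uniformly in $u$, and satisfies $\|g(x,u)\|\le\beta(1+\|x\|)$ for some $\beta>0$.\\
{\bf(H3)} For each $t\in[0,T]$ the vectors $x^j_*$, $j\in I(\ox(t))$, are linearly independent.\\
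{\bf(H4)} The mapping $g$ is $\mathcal C^1$ around $(\ox(t),\ou(t))$ for a.e.\ $t$, and $\ph$ is Lipschitz around $\ox(T)$.

\begin{definition}\label{min}
The pair $(\ox,\ou)$ is a {\sc local minimizer} of $(P)$ if there is $\e>0$ such that $\ph(\ox(T))\le\ph(x(T))$ for every feasible pair $(x,u)$ with piecewise constant $u$ and
\begin{equation}\label{near}
\int_0^T\big(\|\dot x(t)-\dot\ox(t)\|^2+\|u(t)-\ou(t)\|^2\big)\,dt<\e.
\end{equation}
\end{definition}

These pairs are among the competitors in both \cite[Definition~2.1]{cmn} and \cite[Definition~2.2]{cmn}; for the latter, take a constant approximating sequence. Thus Definition~\ref{min} covers the $W^{1,2}\times L^2$-local minimizers of \cite{cmn} as well as the {\em relaxed} ones.

We make two normalizations. After rescaling the $h_j$, we have $\|x^j_*\|\le1$. Next, compose $g(\cdot,u)$ with the projection onto a closed ball whose interior contains $\ox([0,T])$, and compose $\ph$ with the projection onto a small closed ball centered at $\ox(T)$. Since \eqref{near} gives $\|x-\ox\|_\infty\le\sqrt{\e T}$, for small $\e$ this changes neither the feasible pairs satisfying \eqref{near} nor their costs. Hence we may assume that, for some $K>0$,
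\[
\|g\|\le K,\quad\text{and}\quad\ph\text{ and all }g(\cdot,u)\text{ are $K$-Lipschitz on }\R^n.
\]

Let $\cU$ be the complete metric space of measurable controls $u\colon[0,T]\to U$ with the $L^1$ distance. Besides textbook real and convex analysis, we use three facts.
\begin{itemize}
\item {\em Well-posedness} \cite[Theorem~1]{et}. For each $u\in\cU$, system \eqref{sweep} has a unique absolutely continuous solution $x_u$.
\item {\em Ekeland's principle} \cite{ek}. Let $J$ be continuous on a closed set $\cB\subset\cU$, and let $\ou\in\cB$ satisfy $J(\ou)\le\inf_\cB J+\e^2$ with $\e>0$. Then some $v\in\cB$ with $\|v-\ou\|_1\le\e$ minimizes $J+\e\|\cdot-v\|_1$ on $\cB$.
\item {\em Limiting normals and subgradients} \cite[Chapters~6 and 8]{rw}. If $u\in U$ and $\la\psi,v-u\ra\le o(\|v-u\|)$ for $v\in U$, then $\psi$ lies in the limiting normal cone $N(u;U)$, which is the usual normal cone when $U$ is convex. If $z_m\to z$, $\xi_m\to\xi$, and $\ph(y)\ge\ph(z_m)+\la\xi_m,y-z_m\ra-o(\|y-z_m\|)$ for each $m$, then $\xi$ lies in the limiting subdifferential $\partial\ph(z)$.
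\end{itemize}

Put $\zeta_u:=g(x_u,u)-\dot x_u\in N(x_u;C)$. For a.e.\ $t$ the function $\tau\mapsto\la\zeta_u(t),x_u(\tau)\ra$ is maximal at $\tau=t$, so $\zeta_u(t)\perp\dot x_u(t)$. Therefore
\begin{equation}\label{orth}
\|\dot x_u\|\le K,\qquad\|\zeta_u\|\le K,\qquad\|\dot x_u\|^2=\la g(x_u,u),\dot x_u\ra\quad\text{a.e.}
\end{equation}

\section{Smooth Approximations of Feasible Solutions}

Let $g_m(\cdot,u)$ be the convolution of $g(\cdot,u)$ with a smooth probability density supported in the ball of radius $1/m$ about the origin. Then $g_m$ and $\nabla_xg_m$ are continuous and bounded by $K$, and $\|g_m-g\|\le K/m$. The function $\Phi:=\frac13\sum_j(h_j^+)^3$ is convex, is of class $\mathcal C^2$, and vanishes exactly on $C$. Consider the equation
\begin{equation}\label{ode}
\dot y=g_m(y,u)-m\nabla\Phi(y),\qquad y(0)=x_0.
\end{equation}

\begin{proposition}\label{approx}
For each $u\in\cU$ the solution $y_{m,u}$ of \eqref{ode} exists on $[0,T]$ and satisfies $\|\dot y_{m,u}\|_2^2\le K^2T$. It depends continuously on $u$ in the uniform norm, and $\sup_{u\in\cU}\|y_{m,u}-x_u\|_\infty\to0$ as $m\to\infty$.
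\end{proposition}

\begin{proof}
Multiply \eqref{ode} by $2\dot y$, use $2K\|\dot y\|\le K^2+\|\dot y\|^2$, and integrate:
\[
\int_0^t\|\dot y\|^2d\tau+2m\Phi\big(y(t)\big)\le K^2T.
\]
So $y$ exists on $[0,T]$ and stays in the closed ball $B$ of radius $KT$ about $x_0$. On $B\times U$ the right-hand side of \eqref{ode} is uniformly continuous and is Lipschitz in $y$, so Gronwall's inequality gives the continuity in $u$. By compactness,
\[
\omega_m:=\max\big\{\dist(z;C)\;\big|\;z\in B,\ 2m\Phi(z)\le K^2T\big\}\to0.
\]
Let $e:=y-x_u$, so that $\|e\|\le2KT$. Convexity gives $\la\nabla\Phi(y),e\ra\ge\Phi(y)\ge0$, and $\zeta_u\in N(x_u;C)$ gives $\la\zeta_u,e\ra\le K\dist(y;C)\le K\omega_m$. Hence
\[
\frac12\frac{d}{dt}\|e\|^2=\big\la g_m(y,u)-g(x_u,u)-m\nabla\Phi(y)+\zeta_u,\,e\big\ra\le K\|e\|^2+\frac{2K^2T}{m}+K\omega_m.
\]
Since $e(0)=0$, Gronwall's inequality shows that $e\to0$ uniformly in $t$ and $u$.
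\end{proof}

\begin{corollary}\label{ball}
If $(\ox,\ou)$ is a local minimizer, then $\ou$ minimizes $\ph(x_u(T))$ on a closed ball $\cB\subset\cU$ of positive radius centered at $\ou$.
\end{corollary}

\begin{proof}
Let $u_k\to u$ in $\cU$. By Proposition~\ref{approx}, the map $u\mapsto x_u$ is a uniform limit of continuous maps, so $x_{u_k}\to x_u$ uniformly. Then $g(x_{u_k},u_k)\to g(x_u,u)$ strongly in $L^2$, and the bounded sequence $\dot x_{u_k}$ converges weakly to $\dot x_u$. The identity in \eqref{orth} yields $\|\dot x_{u_k}\|_2\to\|\dot x_u\|_2$, so $\dot x_{u_k}\to\dot x_u$ strongly. Thus \eqref{near} with $x=x_u$ defines an open neighborhood of $\ou$ in $\cU$. Piecewise constant controls are dense in it, and $u\mapsto\ph(x_u(T))$ is continuous, so $\ou$ is a minimizer on this neighborhood.
\end{proof}

\section{Variation Estimate for Adjoint Arcs}

The adjoint equation of \eqref{ode} has nonnegative coefficients that may grow with $m$. The next estimate does not depend on their size.

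\begin{proposition}\label{bv}
Let $q\colon[0,T]\to\R^n$ be absolutely continuous and satisfy
\[
\dot q=f+\sum_{j=1}^s\theta^j\la x^j_*,q\ra x^j_*,\qquad\theta^j(t)\ge0,\qquad\|f(t)\|\le K\|q(t)\|,\qquad\|q(T)\|\le2K,
\]
with integrable $f$ and $\theta^j$. Then $\|q\|_\infty$ and $\sum_j\int_0^T\theta^j|\la x^j_*,q\ra|\,dt$ are bounded by a constant depending only on $K$, $T$, and the vectors $x^j_*$.
\end{proposition}

The proof rests on the following Lyapunov function.

\begin{lemma}\label{lyap}
There are a convex function $V\colon\R^n\to\R$ and a number $\rho$ such that at each $q\in\R^n$ some subgradient $\nu\in\partial V(q)$ satisfies
\begin{equation}\label{sign}
\|\nu-q\|\le\rho\quad\text{and}\quad\la x^j_*,\nu\ra\la x^j_*,q\ra\ge|\la x^j_*,q\ra|\quad\text{for }j=1,\ldots,s.
\end{equation}
\end{lemma}

\begin{proof}
Let $L$ range over the finitely many subspaces spanned by subsets of $\{x^1_*,\ldots,x^s_*\}$, including $\{0\}$. Choose $\sigma>0$ with $\dist(x^j_*;L)\ge\sigma$ whenever $x^j_*\notin L$. Define $0=r_0<r_1<\dots<r_n=:\rho$ by $r_{k+1}^2=r_k^2+(1+r_k)^2/\sigma^2$, and put
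\[
W(\nu):=\frac12\max_L\big\{\dist^2(\nu;L)+r_{\dim L}^2\big\},\qquad V(q):=\max_{\nu\in\R^n}\big\{\la q,\nu\ra-W(\nu)\big\}.
\]
Since $W(\nu)\ge\|\nu\|^2/2$, the second maximum is attained. Fix $q$ and a maximizer $\nu$. Then $\nu\in\partial V(q)$ and $q\in\partial W(\nu)$. Call $L$ {\em active} if it attains the maximum in $W(\nu)$, and let $w_L$ be the projection of $\nu$ onto $L^\perp$. The function $W$ is a maximum of finitely many smooth convex functions whose gradients at $\nu$ are the $w_L$. Hence $q$ is a convex combination of the $w_L$ with $L$ active.

Let $L$ be active and of dimension $k$. Comparing $L$ with $\{0\}$ gives $\|w_L\|^2+r_k^2\ge\|\nu\|^2$, that is,
\begin{equation}\label{down}
\|\nu-w_L\|\le r_k.
\end{equation}
Taking the convex combination, we get $\|\nu-q\|\le\rho$. If $x^j_*\notin L$, then passing from $L$ to $L+\R x^j_*$ lowers the squared distance to $\nu$ by $\la x^j_*,w_L\ra^2/\dist^2(x^j_*;L)$. As $L$ is active, this amount is at least $r_{k+1}^2-r_k^2$. Therefore
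\begin{equation}\label{up}
|\la x^j_*,w_L\ra|\ge1+r_k\quad\text{whenever }x^j_*\notin L.
\end{equation}

Now suppose that $\la x^j_*,q\ra>0$. Then $\la x^j_*,w_L\ra>0$ for some active $L$, and in particular $x^j_*\notin L$. By \eqref{down}, \eqref{up}, and $\|x^j_*\|\le1$, we obtain $\la x^j_*,\nu\ra\ge1$. In the same way $\la x^j_*,q\ra<0$ implies $\la x^j_*,\nu\ra\le-1$. This proves \eqref{sign}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{bv}]
We have $\frac{d}{dt}\|q\|^2\ge-2K\|q\|^2$, so $\|q\|_\infty\le R:=2Ke^{KT}$. The convex function $V$ is locally Lipschitz, so $V\circ q$ is absolutely continuous. Take $t\in(0,T)$ at which $q$ and $V\circ q$ are differentiable and the equation holds, and take $\nu\in\partial V(q(t))$ as in Lemma~\ref{lyap}. The function $\tau\mapsto V(q(\tau))-\la\nu,q(\tau)\ra$ is minimal at $\tau=t$. Hence
\[
\frac{d}{dt}V\big(q(t)\big)=\la\nu,\dot q(t)\ra\ge-(R+\rho)KR+\sum_{j=1}^s\theta^j(t)\,|\la x^j_*,q(t)\ra|.
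\]
Integrate over $[0,T]$ and use the boundedness of $V$ on the ball of radius $R$.
\end{proof}

\section{Optimality Conditions for the Sweeping Control Problem}

Assertions (i)--(iv) below are those of \cite[Theorem~7.1]{cmn}, with $0$ in place of $c_j$ at the end of \eqref{compl}. Assertion (v) is additional. We do not assume that $\ou$ has bounded variation or that $\nabla_ug$ has full rank.

\begin{theorem}\label{main}
Let $(\ox,\ou)$ be a local minimizer of $(P)$, for instance a relaxed $W^{1,2}\times L^2$-local minimizer, and let {\rm(H1)--(H4)} hold. Then there are $\lambda\ge0$, a measure $\gamma\in C^*([0,T];\R^n)$, a Lipschitz arc $p$, a right continuous arc $q$ of bounded variation, and bounded measurable functions $\eta^j\colon[0,T]\to\R_+$ with the following properties.
\begin{itemize}
\item[\bf(i)] {\sc Primal-dual relations.} For a.e.\ $t\in[0,T]$,
\begin{gather}
-\dot\ox(t)=\sum_{j=1}^s\eta^j(t)x^j_*-g\big(\ox(t),\ou(t)\big),\label{primal}\\
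\dot p(t)=-\nabla_xg\big(\ox(t),\ou(t)\big)^*q(t),\label{adj}\\
\psi(t):=\nabla_ug\big(\ox(t),\ou(t)\big)^*q(t)\in N\big(\ou(t);U\big),\label{psi}
\end{gather}
and $\la\psi(t),\ou(t)\ra=\max_{v\in U}\la\psi(t),v\ra$ if $U$ is convex. For all $t\in[0,T]$,
\begin{equation}\label{q}
q(t)=p(t)-\gamma\big((t,T]\big).
\end{equation}
For every $j$, for a.e.\ $t$ and also for $t=T$,
\begin{equation}\label{compl}
\la x^j_*,\ox(t)\ra<c_j\Longrightarrow\eta^j(t)=0,\qquad\eta^j(t)>0\Longrightarrow\la x^j_*,q(t)\ra=0.
\end{equation}
Equation \eqref{primal} and the first implication in \eqref{compl} determine the $\eta^j$ uniquely a.e.
\item[\bf(ii)] {\sc Transversality.} The vector $\zeta:=\sum_{j\in I(\ox(T))}\eta^j(T)x^j_*$ belongs to $N(\ox(T);C)$, and $-p(T)-\zeta\in\lambda\partial\ph(\ox(T))$.
\item[\bf(iii)] {\sc Nonatomicity.} If $t\in[0,T)$ and $I(\ox(t))=\emptyset$, then $\gamma$ vanishes on all Borel subsets of a neighborhood of $t$.
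\item[\bf(iv)] {\sc Nontriviality.} We have $\lambda+\|p(T)\|+\|q(0)\|>0$, and $\lambda+\|p(T)\|>0$ if $I(x_0)=\emptyset$.
\item[\bf(v)] {\sc Normality, support, and maximum condition.} We can take $\lambda=1$, $\eta^j(T)=0$, and $\gamma=\sum_jx^j_*\mu^j$, where $\mu^j$ is a finite signed measure supported in $\{t\in[0,T]\mid j\in I(\ox(t))\}$, in such a way that
\begin{equation}\label{pmp}
\big\la q(t),g\big(\ox(t),\ou(t)\big)\big\ra=\max_{v\in U}\big\la q(t),g\big(\ox(t),v\big)\big\ra\quad\text{for a.e. }t\in[0,T].
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
The cone $N(\ox(t);C)$ is generated by the $x^j_*$ with $j\in I(\ox(t))$. This gives \eqref{primal} and the first implication in \eqref{compl}. On each of the finitely many measurable sets where $I(\ox(t))$ is constant, (H3) makes the $\eta^j(t)$ fixed linear functions of $\zeta_{\ou}(t)$. So they are unique, measurable, and bounded. Put $\lambda:=1$ and $\eta^j(T):=0$. Then (iv) holds, \eqref{compl} holds at $T$, and (ii) reduces to $-p(T)\in\partial\ph(\ox(T))$. The rest takes four steps.

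\medskip\noindent{\bf Step 1:} {\em Almost optimal controls for the penalized equation.} Consider the Moreau envelope $\ph_m(y):=\min_z\{\ph(z)+m\|y-z\|^2\}$, which is $K$-Lipschitz. A minimizer $z$ satisfies $m\|y-z\|^2\le\ph(y)-\ph(z)\le K\|y-z\|$. Hence $\|y-z\|\le K/m$ and $0\le\ph-\ph_m\le K^2/m$.

By Proposition~\ref{approx}, the continuous functionals $J_m(u):=\ph_m(y_{m,u}(T))$ converge to $\ph(x_u(T))$ uniformly on $\cU$. Corollary~\ref{ball} then gives $J_m(\ou)\le\inf_\cB J_m+\e_m^2$ with $0<\e_m\to0$. Ekeland's principle provides $u_m\in\cB$ such that
\begin{equation}\label{eke}
\|u_m-\ou\|_1\le\e_m\quad\text{and}\quad J_m(u)-J_m(u_m)\ge-\e_m\|u-u_m\|_1\quad\text{for all }u\in\cB.
\end{equation}
Write $y_m:=y_{m,u_m}$. By Proposition~\ref{approx}, $y_m\to\ox$ uniformly and $\dot y_m\to\dot\ox$ weakly in $L^2$.

Let $z_m$ attain the minimum in $\ph_m(y_m(T))$, and put $\xi_m:=2m(y_m(T)-z_m)$. Then $z_m\to\ox(T)$ and $\|\xi_m\|\le2K$. Expanding the squares in the definition of $\ph_m$ gives, for all $y\in\R^n$,
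\begin{align}
\ph(y)&\ge\ph(z_m)+\la\xi_m,y-z_m\ra-m\|y-z_m\|^2,\label{lower}\\
\ph_m(y)&\le\ph_m\big(y_m(T)\big)+\la\xi_m,y-y_m(T)\ra+m\|y-y_m(T)\|^2.\label{upper}
\end{align}
Pass to a subsequence along which $u_m$ lies in the interior of $\cB$, $u_m\to\ou$ a.e., and $\xi_m\to\xi$. By \eqref{lower}, $\xi\in\partial\ph(\ox(T))$.

\medskip\noindent{\bf Step 2:} {\em Needle variations.} Put $A_m:=\nabla_xg_m(y_m,u_m)$, and let $q_m$ solve the linear adjoint equation of \eqref{ode}:
\begin{equation}\label{adjm}
\dot q_m=-A_m^*q_m+\sum_{j=1}^s\mu_m^jx^j_*,\qquad\mu_m^j:=2m\,h_j^+(y_m)\la x^j_*,q_m\ra,\qquad q_m(T)=-\xi_m.
\end{equation}
Fix $m$, a Lebesgue point $t\in(0,T)$ of $g_m(y_m,u_m)$, and $v\in U$. For small $\alpha>0$ let $u\in\cB$ equal $v$ on $[t-\alpha,t]$ and $u_m$ elsewhere, and let $y:=y_{m,u}$. Gronwall's inequality gives $\|y-y_m\|_\infty=O(\alpha)$. By \eqref{ode}, \eqref{adjm}, and a first-order expansion in the state,
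\[
\la q_m,y-y_m\ra'=\la q_m,g_m(y,u)-g_m(y,u_m)\ra+o(\alpha)
\]
a.e.\ on $[0,T]$, with a uniform remainder. Integration yields
\[
-\la\xi_m,y(T)-y_m(T)\ra=\alpha\big\la q_m(t),g_m(y_m(t),v)-g_m(y_m(t),u_m(t))\big\ra+o(\alpha).
\]
By \eqref{eke} and \eqref{upper}, the left-hand side is at most $\alpha\e_m\diam U+O(\alpha^2)$. Dividing by $\alpha$ and letting $\alpha\downarrow0$, we get for a.e.\ $t$
\begin{equation}\label{pmpm}
\big\la q_m(t),g_m(y_m(t),v)-g_m(y_m(t),u_m(t))\big\ra\le\e_m\diam U\quad\text{for all }v\in U.
\end{equation}

\medskip\noindent{\bf Step 3:} {\em Passage to the limit.} Proposition~\ref{bv}, applied to \eqref{adjm}, shows that the $q_m$ are uniformly bounded and that the $\mu_m^j$ are bounded in $L^1$. We have
\begin{equation}\label{pm}
q_m(t)=p_m(t)-\sum_{j=1}^sx^j_*\int_t^T\mu_m^j\,d\tau,\quad\text{where}\quad p_m(t):=-\xi_m+\int_t^TA_m^*q_m\,d\tau.
\end{equation}
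The $p_m$ are bounded and equi-Lipschitz. Along a subsequence they converge uniformly to a Lipschitz arc $p$, and the positive and negative parts of each $\mu_m^j\,dt$ converge weak$^*$ in $C^*([0,T];\R)$. Let $\mu^j$ be the difference of these two limits. Then $\int_t^T\mu_m^j\,d\tau\to\mu^j((t,T])$ unless $t$ is one of their countably many atoms.

Put $\gamma:=\sum_jx^j_*\mu^j$ and define $q$ by \eqref{q}. This arc is right continuous and of bounded variation. By \eqref{pm}, $q_m\to q$ a.e., and hence also in $L^2$.

For a.e.\ $t$ and large $m$, the matrix $A_m(t)$ is an average of $\nabla_xg(\cdot,u_m(t))$ over the ball of radius $1/m$ about $y_m(t)$. So (H4) gives $A_m\to\nabla_xg(\ox,\ou)$ a.e. Dominated convergence in the formula for $p_m$ now yields \eqref{adj} and $-p(T)=\xi\in\partial\ph(\ox(T))$, which proves (ii).

The limit of \eqref{pmpm} is \eqref{pmp}. Expanding $g(\ox(t),\cdot)$ at $\ou(t)$ in \eqref{pmp}, we find $\la\psi(t),v-\ou(t)\ra\le o(\|v-\ou(t)\|)$ for $v\in U$. This gives \eqref{psi}, which for convex $U$ says that $\ou(t)$ maximizes $\la\psi(t),\cdot\ra$ on $U$.

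\medskip\noindent{\bf Step 4:} {\em Supports and complementarity.} Fix $t_0\in[0,T]$ and put $I_0:=I(\ox(t_0))$. There is a relatively open interval $E\subset[0,T]$ containing $t_0$ on which $h_j(\ox)<0$ and $h_j(y_m)<0$ for all $j\notin I_0$ and all large $m$. For these $j$ we have $\mu_m^j=0$ on $E$, so $\mu^j$ vanishes on all Borel subsets of $E$. This proves the support condition in (v), and with it (iii).

Put $\eta_m^j:=m\,h_j^+(y_m)^2$. By \eqref{ode} and \eqref{primal},
\[
\sum_{j\in I_0}\eta_m^jx^j_*=g_m(y_m,u_m)-\dot y_m\longrightarrow g(\ox,\ou)-\dot\ox=\sum_{j\in I_0}\eta^jx^j_*\quad\text{weakly in }L^2(E).
\]
By (H3), $\eta_m^j\to\eta^j$ weakly in $L^2(E)$ for $j\in I_0$; for the other $j$ both functions vanish on $E$. Since $q_m\to q$ strongly in $L^2$,
\[
\int_E\eta^j|\la x^j_*,q\ra|\,dt=\lim_{m\to\infty}\int_E\eta_m^j|\la x^j_*,q_m\ra|\,dt=\lim_{m\to\infty}\frac12\int_Eh_j^+(y_m)\,|\mu_m^j|\,dt=0.
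\]
The last equality holds because $h_j^+(y_m)\to0$ uniformly and $\mu_m^j$ is bounded in $L^1$. Finitely many such intervals cover $[0,T]$, so the second implication in \eqref{compl} holds a.e.
\end{proof}

\begin{remark}
Equation \eqref{primal} holds only a.e.\ and does not fix $\eta^j(T)$. In the proof in \cite{cmn} these values are limits of endpoint multipliers, and we have likewise treated them as multipliers to be chosen. One may instead define them as the essential left limits of the $\eta^j$ at $T$, when these exist. In that case take $\zeta$ as in (ii), and replace $p$ by $p-\zeta$, $\gamma$ by $\gamma-\zeta\delta_T$, and $q(T)$ by $q(T-)$, where $\delta_T$ is the Dirac measure at $T$. Then \eqref{compl} at $T$ follows by taking left limits, and (i)--(iv) persist with \eqref{q} valid for $t<T$. This suffices, since \cite{cmn} allows countably many exceptions in \eqref{q}.
\end{remark}

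\section{Examples}

The first example shows that the correction in \eqref{compl} cannot be avoided.

\begin{example}\label{ex1}
Let $n=d=s=1$, $x^1_*=c_1=x_0=1$, $U=[1,3]$, $g(x,u)=u$, and $\ph(x)=-x$. The pair $\ox\equiv1$, $\ou\equiv2$ is feasible. It is globally optimal, also after relaxation, because $1$ minimizes $\ph$ on $C=(-\infty,1]$. All the hypotheses of \cite[Theorem~7.1]{cmn} hold. Equation \eqref{primal} forces $\eta^1=2$ a.e., and \eqref{psi} forces $q(t)\in N(2;U)=\{0\}$ a.e. So no multipliers satisfy the implication $\eta^1(t)>0\Rightarrow\la x^1_*,q(t)\ra=c_1$ printed there.
\end{example}

The second example explains why assertion (v) matters.

\begin{example}\label{ex2}
Let $(\ox,\ou)$ be {\em any} feasible pair satisfying (H1)--(H4). Take the $\eta^j$ as at the start of the proof of Theorem~\ref{main}, and pick $\xi\in\partial\ph(\ox(T))$; this set is nonempty because $\ph$ is Lipschitz near $\ox(T)$. Put
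\[
\lambda=1,\qquad p\equiv-\xi,\qquad\gamma=-\xi\delta_T,\qquad q=0\text{ on }[0,T),\qquad q(T)=-\xi.
\]
Then (i)--(iv) hold, since (iii) does not restrict $\gamma$ at $T$. This is by itself a complete proof of (i)--(iv), but it says nothing about optimality.

Under (v), by contrast, every atom of $\gamma$ lies in the span of the normals active at that time. Consider the first example of \cite[Section~8]{cmn}, where $C=\{x\in\R^2\mid x_2\ge0\}$, $U=[-1,1]^2$, $g(x,u)=u$, and $\ph(x)=x_1+x_2$. Theorem~\ref{main} gives $p\equiv(-1,-1)$ and shows that the first component of $\gamma$ is zero. Hence the first component of $q$ is identically $-1$, and \eqref{pmp} forces the first component of $\ou$ to equal $-1$ a.e. This holds for every initial point, including those on the boundary of $C$.
\end{example}

\end{document}
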